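\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\widehat C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Capacity per Unit Cost under Deletions and Substitutions: Tightness of the Factor-of-Two Bound and Small-Error Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity per unit cost $\Ch$ of a channel in which independent and identically distributed (i.i.d.) deletions and duplications are followed by memoryless noise, and one input symbol is free. Huang, Niesen and Gupta placed $\Ch$ between a synchronous benchmark and one half of that benchmark. We prove that the factor of two cannot be improved. For a fixed finite input alphabet, fixed costs, and a fixed deletion/duplication law of finite nonzero variance, $\Ch$ exceeds half the benchmark by at most a term logarithmic in the benchmark. The loss in energy efficiency therefore tends to 3~dB as the benchmark grows. In the same setting, neither bound is attained when the benchmark is finite and positive. We then consider the binary channel with deletion probability $p_d$, substitution probability $p_s$, and unit cost for each transmitted one. If $p_d,p_s\to0$, $p_d/p_s\to\infty$ and $p_d\log(1/p_s)\to0$, then
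\[
\Ch=\frac12\log\frac{\log(p_d/p_s)}{\pi e\,p_d\,p_s}+o(1).
\]
If instead $p_s\to0$ and $p_d/p_s\to0$, then $\Ch=\log(1/p_s)+o(1)$.
\end{abstract}

\section{Introduction}
A receiver whose clock drifts will drop or repeat symbols, in addition to misreading some of them. It recovers the timing from the transmitted signal. A transmitter that saves energy is silent most of the time, and silence carries no timing. We ask how much energy efficiency is lost for this reason.

The coding theorem for synchronization errors is due to Dobrushin \cite{Dob}, and the first achievable rates to Gallager \cite{Gal}; see \cite{CR} for a survey and \cite{Pap,AD} for recent bounds. Most sharp results concern rare errors and unconstrained inputs. The deletion channel has capacity about $1-H_2(p_d)$ bits for small $p_d$ \cite{KMS,KM}, where $H_2$ is the binary entropy function. Kazemi and Duman \cite{KD} give the approximation $1-H_2(p_d)-H_2(p_s)$ for the deletion/substitution channel. There the two losses add, and both vanish with the error probabilities.

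Energy efficiency is measured by the capacity per unit cost. For a synchronous memoryless channel with output laws $W_a$, costs $c(a)$ and a free symbol $0$, Verd\'u \cite{Ver} showed that it equals
\[
\Ch_0=\max_{a\ne0}\frac{D(W_a\|W_0)}{c(a)}.
\]
The effect of an unknown starting time is determined in \cite{CTT}. The closest work to ours is that of Huang, Niesen and Gupta \cite{HNG}. They let each input symbol be repeated a random number of times, with mean $\mu$, before it enters a discrete memoryless channel. They prove
\begin{equation}\label{hng}
\tfrac12\,\mu\Ch_0\le\Ch\le\mu\Ch_0 .
\end{equation}
The lower bound comes from pulse-position modulation with guard spaces. They also show that the upper bound is attained on the Gaussian channel with unrestricted amplitudes. This leaves open whether the factor of two is a weakness of one code or a limit on all codes. To our knowledge, neither side of \eqref{hng} has since been improved.

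In this paper we show that it is a limit on all codes. We assume a finite input alphabet, $0<\Ch_0<\infty$, and a repetition law of finite nonzero variance. With the alphabet, the costs and that law fixed, Theorem~\ref{t1} gives
\[
\Ch=\tfrac12\,\mu\Ch_0+O\big(\log(2+\Ch_0)\big)
\]
uniformly over the noise. Theorem~\ref{t2} shows that both inequalities in \eqref{hng} are always strict. Theorem~\ref{t3} treats the channel and the small-error limit of \cite{KD}, with each transmitted one costing a unit, and gives the two formulas in the abstract. In particular, if $p_d=p_s^\gamma$ for a fixed $\gamma>0$ and $p_s\to0$, then
\[
\Ch/\Ch_0\to\min\{1,(1+\gamma)/2\}.
\]
So a vanishing deletion probability can cost a constant fraction of the energy efficiency.

The converse arguments of \cite{KMS,KD} charge the decoder for the error pattern that it learns along with the message. We keep this idea, though we use none of their estimates. With a sparse input the decoder learns only part of the pattern, and which part depends on the code and on the noise. Section~III identifies that part by a first-moment decomposition over overlaps, a standard device for planted models. It combines this with the usual dual bound on mutual information, used for deletion channels in \cite{Che}. Section~IV treats general channels. Section~V obtains the sharp formula from an exact volume computation, whose merging step is that of the Derrida--Retaux model of depinning \cite{DR}.

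From here on, logarithms are natural, $[n]=\{1,\dots,n\}$, and $\log^+x=\max\{\log x,0\}$. We write $\varphi(m)=(1+m)\log(1+m)-m\log m$, the largest entropy of a nonnegative integer variable with mean at most $m$. We also use that an integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.

\section{System Model}
The input alphabet is $\{0,1,\dots,q\}$ with $q\ge1$. The costs satisfy $c(0)=0$ and $c(a)>0$ for $a\neq0$. The $t$-th input symbol is replaced by $S_t$ copies of itself. The states $S_t\in\{0,1,2,\dots\}$ are i.i.d., with mean $\mu$ and variance $0<\sigma^2<\infty$. The resulting string $V$, of length $N$, passes through a memoryless channel with output laws $W_a$ on an arbitrary alphabet. The receiver sees the output $Y$, including its length.

We assume that each $D_a=D(W_a\|W_0)$ is finite and that the laws $W_a$ are distinct. Of two letters with the same law, the costlier can be discarded. The deletion/substitution channel of \cite{KD} is the case $q=1$, $S_t\sim\mathrm{Bernoulli}(1-p_d)$, followed by a binary symmetric channel with crossover probability $p_s/(1-p_d)$.

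A code has $M$ codewords, each of cost at most $P$, and an arbitrary block length $T$. The capacity per unit cost $\Ch$ is the supremum of the limits of $(\log M)/P$ as $M\to\infty$ with vanishing average error probability. By Fano's inequality, $\Ch\le\gamma$ whenever $I(X;Y)\le\gamma P+o(P)$ for all inputs of cost at most $P$. Such a bound must be uniform in $T$, which may be exponentially large in $P$.

A \emph{pulse} is a nonzero symbol. For a word $x$, let $w(x)$ be the number of pulses and let $\cD(x)=\sum_tD_{x_t}$. Let $r(x)$ be the number of maximal runs of a nonzero letter. Put $L_a=dW_a/dW_0$ and $L_v(y)=\prod_tL_{v_t}(y_t)$. Densities of outputs of length $n$ are taken with respect to $W_0^{\otimes n}$, so the output density for input $x$ is
\[
p_x(y)=\E\big[\mathbf 1\{N=|y|\}L_V(y)\big].
\]

Unless stated otherwise, $K$ denotes constants that depend only on the law of the states. Let $\beta_n(z)=\Pr[S_1+\dots+S_n=z]$, and let $P_N$ be the law of $N$, which does not depend on the input. We have
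\begin{equation}\label{beta}
\beta_n(z)\le K/\sqrt{1+z}\quad\text{for all }n,z .
\end{equation}
For $z\le2\mu n$ this follows from the concentration inequality $\max_z\beta_n(z)\le K/\sqrt{1+n}$ \cite[Ch.~III]{Pet}. For larger $z$ it follows from Chebyshev's inequality. Also $H(N)\le\frac12\log T+K$, and Chebyshev's inequality gives $\E\log(N+1)\ge\log T-K$. Hence
\begin{equation}\label{end}
\E\big[-\log P_N(N)-\tfrac12\log(N+1)\big]\le K .
\end{equation}

\section{Fixing the Deletions and Duplications of the Pulses}
Let $\tilde X$ be obtained from $X$ by replacing each pulse with its $S_t$ copies and leaving the zeros alone. Then $X\to\tilde X\to Y$ is a Markov chain. In the second step, which we call the \emph{reduced channel}, only zeros are deleted or duplicated. Denote its output density by $\tilde p_x$.

Fix an input $x$ of the reduced channel, and number its pulses $1,\dots,w$. For $I\subseteq[w]$, let $V_I$ be $V$ with the pulses outside $I$ replaced by zeros. The pulses in $I$ divide $x$ into $|I|+1$ stretches. Suppose that the $i$-th stretch contains $n_i$ zeros and that these produce $z_i$ zeros of $V$. Then
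\[
\pi_I=\prod_i\beta_{n_i}(z_i)
\]
is the probability of the realized value of $N$ and the realized positions of the pulses in $I$.

Two realizations $V,V'$ of equal length have \emph{overlap} $(I,J)$ if the positions at which both have a pulse carry the pulses $I$ of $V$ and the pulses $J$ of $V'$. Note that $|I|=|J|$.

\begin{lemma}\label{overlap}
For any weights $\omega_I>0$ there is a random variable $\Xi\ge0$ such that
\[
\tilde p_x(Y)\le\Xi\,\max_I\frac{L_{V_I}(Y)\,\pi_I}{\omega_I},\qquad \E\,\Xi\le\sum_{(I,J)}\omega_I .
\]
The maximum and the sum range over the possible overlaps.
\end{lemma}

\begin{IEEEproof}
Let $V'$ be an independent realization, of length $N'$. Then $\tilde p_x(Y)$ is the average over $V'$ of $\mathbf 1\{N'=N\}L_{V'}(Y)$. Write the contribution of overlap $(I,J)$ as $L_{V_I}(Y)Z_{I,J}$. The variable $Z_{I,J}$ averages, over that event, the product of $L_{V'_t}(Y_t)/L_{V_t}(Y_t)$ over the pulse positions $t$ of $V'$. Given $V$ and $V'$, these ratios are independent and have means at most one.

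Hence $\E[Z_{I,J}\mid V]$ is at most the probability that $V'$ has length $N$ and places its pulses $J$ where $V$ has its pulses $I$. Dividing by $\pi_I$ and averaging over $V$ sums this probability over all positions and lengths. Thus $\E[Z_{I,J}/\pi_I]\le1$. Take $\Xi=\sum\omega_IZ_{I,J}/\pi_I$.
\end{IEEEproof}

For each $n$, let $\nu_n$ be a measure of mass at most one on input strings of length $n$. Define a reference density by
\[
Q(y)=\tfrac12P_N(|y|)\Big(1+\sum_v\nu_{|y|}(v)L_v(y)\Big).
\]
Its total mass is at most one, so
\[
I(X;Y)\le I(\tilde X;Y)\le\E\log\big(\tilde p_{\tilde X}(Y)/Q(Y)\big).
\]
Let $I$ be the maximizer in Lemma~\ref{overlap}. Since $1+b\ge b^\alpha$, every $\alpha\in[0,1]$ and every string $v$ of length $N$ satisfy
\begin{equation}\label{master}
\log\frac{\tilde p_x(Y)}{Q(Y)}\le\log(2\Xi)+\log\frac{L_{V_I}(Y)\pi_I}{\omega_I}-\alpha\log\big(\nu_N(v)L_v(Y)\big)-\log P_N(N).
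\end{equation}
It takes about $\log z$ nats to describe a gap of length $z$, while $\pi_I$ contains a factor of order $z^{-1/2}$. These cancel at $\alpha=1/2$, which is the source of the factor of two.

\begin{lemma}\label{half}
For every input $X$ of any length and every $\varepsilon\in(0,1]$,
\[
I(X;Y)\le\frac{1+\varepsilon}2\,\mu\,\E\cD(X)+K\log\frac{2q}\varepsilon\,\sqrt{\E r(X)\,\E w(X)}+K .
\]
\end{lemma}

\begin{IEEEproof}
Fix an input $x$ of the reduced channel with $w$ pulses and $r$ runs, and put $\varrho=1+\sqrt{rw}$. The supports of $V$ and $V'$ are unions of at most $r$ intervals each. So in any overlap, $I$ and $J$ are unions of at most $2r$ intervals of $[w]$. For $w\ge1$ and $\theta=\sqrt{r/w}$, the number of such sets is at most
\[
\sum_{i\le4r}\binom{w+1}i\le\theta^{-4r}(1+\theta)^{w+1}\le e^{6\varrho}.
\]
Taking $\omega_I=1$ gives $\E\log\Xi\le12\varrho$. Each ratio $L_{V_I}(Y)/L_V(Y)$ has mean at most one, so also
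\begin{equation}\label{maxL}
\E\max_I\log L_{V_I}(Y)\le\cD(x)+6\varrho .
\end{equation}

Cut $I$ at the ends of the runs of $x$. This gives $k\le\min\{3r,w\}$ segments, each of which occupies consecutive positions of $V$ and uses one letter. Let $z_0,\dots,z_k$ count the zeros of $V$ before, between and after the segments. Let $\Sigma$ be the sum of $\log(1+z_i)$ with one largest term omitted. Since $\sum z_i=N-w$, the largest $1+z_i$ is at least $(N+1)/(w+1)^2$. Thus \eqref{beta} gives
\begin{equation}\label{pi}
\log\pi_I\le-\tfrac12\Sigma-\tfrac12\log(N+1)+K\varrho .
\end{equation}

Given $N$, the string $V_I$ is determined by three lists:
\begin{itemize}
\item the number $k$, the index of the omitted term, the segment lengths, and the number of pulses outside $I$ in each stretch;
\item the letters of the segments;
\item the $k$ remaining values $z_i$.
\end{itemize}
Let $\nu_N$ be the measure obtained by drawing these data at random and discarding invalid descriptions. Each integer $m$ in the first list is drawn with probability $1/((m+1)(m+2))$, and each letter uniformly. Each $z_i$ is drawn with probability proportional to $(1+z_i)^{-1-\varepsilon}$; the normalizing sum is at most $2/\varepsilon$. The first list has $2k+3$ entries with total at most $3w$. By the Cauchy--Schwarz inequality and $\log(m+2)\le2\sqrt{m+1}$, it costs at most $K\varrho$ nats. Hence
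\[
-\log\nu_N(V_I)\le(1+\varepsilon)\Sigma+k\log(2q/\varepsilon)+K\varrho .
\]

Apply \eqref{master} with $v=V_I$ and $\alpha=1/(2+2\varepsilon)$. The terms in $\Sigma$ cancel by \eqref{pi}, and $1-\alpha\le(1+\varepsilon)/2$. Now take expectations, using \eqref{end} and \eqref{maxL}. Finally, $\E\cD(\tilde X)=\mu\E\cD(X)$, $\E w(\tilde X)=\mu\E w(X)$ and $r(\tilde X)\le r(X)$. The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\section{Capacity per Unit Cost of General Channels}
\begin{thm}\label{t1}
There is a constant $K$, depending only on the law of the states, such that for every channel and cost function in Section~II,
\[
\Ch\le\max_{a\ne0}\frac{\frac12\mu D_a+K\log\big(2q(1+D_{\max})\big)}{c(a)},\qquad D_{\max}=\max_aD_a .
\]
Consequently, for a fixed input alphabet, cost function and state law, $\Ch=\frac12\mu\Ch_0+O(\log(2+\Ch_0))$.
\end{thm}

\begin{IEEEproof}
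Use Lemma~\ref{half} with $r\le w$ and $\varepsilon=1/(1+D_{\max})$. Each pulse $a$ then contributes at most the displayed numerator. For the last assertion, use $D_{\max}\le\Ch_0\max_ac(a)$ and the lower bound in \eqref{hng}. Theorem~\ref{t2} below proves that lower bound for arbitrary output alphabets.
\end{IEEEproof}

For example, take on-off keying with amplitude $A$ and cost $A^2$ in Gaussian noise of unit variance. Then $\Ch_0=1/2$ for every $A$, while $\Ch\to\mu/4$ as $A\to\infty$. With unrestricted amplitudes the value is $\mu/2$ \cite{HNG}.

For lower bounds we extend the pulse-position code of \cite{HNG}, letting the burst itself carry a second message.

\begin{lemma}\label{code}
Let $U$ be a random word of fixed length $n$, with output $Y$ of length $N$. Put
\[
h=\E\log p_U(Y),\qquad j=I(U;Y)-H(N).
\]
Then $j\le h$. If $j>0$, then $\Ch\ge(h+j)/(2\E c(U))$.
\end{lemma}

\begin{IEEEproof}
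The sum $h+H(N)$ is the average divergence of the output from the output of $0^n$. It is at least $I(U;Y)$, so $j\le h$. Put $\bar p(y)=\E[p_U(y)]/P_N(|y|)$, so that $j=\E\log(p_U(Y)/\bar p(Y))$.

Fix $0<\varepsilon<j/2$ and let $B\to\infty$. Draw $M_2=\lceil e^{B(j-2\varepsilon)}\rceil$ independent bursts, each consisting of $B$ i.i.d.\ copies $u_1,\dots,u_B$ of $U$. Use $M_1=\lceil e^{B(h-j)/2}\rceil$ slots of length $\Lambda=B^2M_1$, so that $T=B^2M_1^2$. A message selects a slot and a burst. The burst is sent at the start of the slot, with zeros everywhere else. If its cost exceeds $B(\E c(U)+\varepsilon)$, only zeros are sent; this has vanishing probability.

The decoder \emph{accepts} a burst at an output position $t\le2\mu T$ if consecutive pieces $y_1,\dots,y_B$ of the output, starting at $t$ and of total length at most $2\mu Bn$, satisfy
\[
\prod_ip_{u_i}(y_i)\ge e^{B(h-\varepsilon)},\qquad\prod_i\frac{p_{u_i}(y_i)}{\bar p(y_i)}\ge e^{B(j-\varepsilon)} .
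\]
It returns an accepted burst and the slot whose expected output start is nearest to $t$.

Let $t_0$ be the true output start. With probability tending to one, the true burst has output length at most $2\mu Bn$ and is accepted at $t_0$, by the law of large numbers. Also $t_0$ is within $\mu\Lambda/4$ of its mean, by Chebyshev's inequality.

If $|t-t_0|>2\mu Bn$, the symbols examined are i.i.d.\ with law $W_0$. The first product, summed over all choices of piece lengths, then has mean at most one. So the probability of any such acceptance is at most $2\mu TM_2e^{-B(h-\varepsilon)}\to0$.

For the $O(B)$ remaining positions, consider a wrong burst, which is independent of the output. The second product, summed over piece lengths, has mean at most one over the choice of that burst. So the probability of any such acceptance is $O(B)M_2e^{-B(j-\varepsilon)}\to0$.

Every other acceptance gives the correct burst and slot. Since $\log(M_1M_2)\ge B((h+j)/2-2\varepsilon)$, letting $\varepsilon\to0$ proves the lemma.
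\end{IEEEproof}

We record two estimates for use with this lemma. Since $p_U(Y)\ge\Pr[V\mid U]\,L_V(Y)$,
\begin{equation}\label{hb}
h\ge\mu\E\cD(U)-H(V\mid U).
\end{equation}
Next, suppose that $U$ is specified by the lengths $G=(G_1,\dots,G_k)$ of $k$ of its runs. Let $Z=(Z_1,\dots,Z_k)$ be the output lengths of these runs, and put $b_0=\Pr[S_1>0]$. The expected number of visits of the partial sums of the states to $z$ is $\sum_g\beta_g(z)\le1/b_0$. Using $b_0\beta_g(z)$ as a test law for $G_i$ given $Z_i=z$ gives $H(G_i|Z_i)\le H(Z_i|G_i)-\log b_0$. As $I(U;Y)\ge I(G;Z)-H(Z|Y)$, we obtain
\begin{equation}\label{jb}
j\ge H(G)-\sum_{i=1}^kH(Z_i|G_i)+k\log b_0-H(Z|Y)-H(N).
\end{equation}

\begin{thm}\label{t2}
For every channel, cost function and state law in Section~II,
\[
\tfrac12\,\mu\Ch_0<\Ch<\mu\Ch_0 .
\]
\end{thm}

\begin{IEEEproof}
In this proof, constants may also depend on the channel and the costs.

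\emph{Upper bound.} Let $f(x)$ be the divergence of the output of $x$ from the output of $0^{|x|}$. Then $I(X;Y)\le\E f(X)$. Data processing gives $f(xx')\le f(x)+f(x')$, and $f(a)=\mu D_a$ for a single letter.

For distinct letters $a,a'$ we have $f(aa')<\mu(D_a+D_{a'})$. Indeed, take two distinct possible states $m,m'$. The state pairs $(m,m')$ and $(m',m)$ give the same output length but different output laws, and divergence is strictly convex. Every word $x$ contains at least $(r(x)-1)/2$ disjoint adjacent pairs of distinct letters. So for some $\delta>0$, every input of cost at most $P$ satisfies
\[
I(X;Y)\le\mu\Ch_0P-\delta(\E r(X)-1).
\]

Fix a small $\eta>0$. If $\E r(X)\ge\eta P$, this bound suffices. Otherwise, Lemma~\ref{half} with $\varepsilon=1/2$ gives $I(X;Y)\le(\frac34\mu\Ch_0+K\sqrt\eta)P+K$, which suffices for small $\eta$.

\emph{Lower bound.} Let the letter $a$ attain $\Ch_0$. Take $k$ even and
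\[
U=0^{G_1}a^{G_2}0^{G_3}\cdots a^{G_k},
\]
padded with zeros to length $kb^2$. The $G_i$ are i.i.d., with $\Pr[G_i=g]$ proportional to $1/g$ on $b\le g\le b^2$. Then
\[
H(G_i)\ge\E\log G_i+\log\log b,\qquad H(Z_i|G_i)\le\tfrac12\E\log G_i+K .
\]

We claim that $H(Z_i\mid Y,Z_1,\dots,Z_{i-1})\le K$ for $i<k$, uniformly in large $b$. Choose a bounded function of an output symbol with positive mean in run $i$ and negative mean in run $i+1$. Form its partial sums from the known start of run $i$. Stop when they first fall $\sqrt b$ below their running maximum, and estimate $Z_i$ by the time of that maximum.

By Chebyshev's inequality, $Z_i\le2\mu b^2$ and $Z_{i+1}\ge\mu b/2$ except with probability $O(1/b)$. Given this, Hoeffding's inequality and a union bound show that the stop occurs in run $i+1$, again except with probability $O(1/b)$. In that case the partial sum at the estimated time is at least the partial sum at time $Z_i$. Hoeffding's inequality then gives the estimation error an exponential tail, uniformly in $b$. The exceptional event adds at most $\log2+O((\log b)/b)$ to the entropy. This proves the claim.

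For fixed $b$, the last run, the padding and $H(N)$ contribute $O(\log k)$. Hence \eqref{hb} and \eqref{jb} give
\[
h+j\ge\mu\Ch_0\,\E c(U)+k(\log\log b-K)-O(\log k).
\]
Take $b$ large and then $k$ large. Then $j>0$ by \eqref{jb}, and Lemma~\ref{code} gives $\Ch>\frac12\mu\Ch_0$.
\end{IEEEproof}

\section{Small Deletion and Substitution Probabilities}
We now take the binary deletion/substitution channel with $c(1)=1$. Write
\[
d=p_d,\qquad s=\frac{p_s}{1-p_d},\qquad\lambda=\log\frac{1-s}s,\qquad\Delta=\log\frac ds ,
\]
so that $\Ch_0=(1-2s)\lambda$.

On a logarithmic scale, a group of pulses is visible to the receiver only if the pulses can pay for describing their gaps. This motivates the following set. Let $\cA_k$ consist of all $u\in[0,\infty)^k$ such that, with $u_{k+1}=\infty$,
\begin{equation}\label{stable}
\text{the sum of }u_i,\dots,u_{i+m}\text{ with one largest term omitted is at most }m
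\end{equation}
whenever $1\le i<i+m\le k+1$. Decreasing a coordinate preserves membership in $\cA_k$.

\begin{lemma}\label{volume}
The volume of $\cA_k$ is $(2k-1)!!/k!=2^{-k}\binom{2k}k$. In particular, it lies between $2^k/(2k+1)$ and $2^k$. For every $R\ge1$,
\[
\operatorname{vol}(\cA_k\cap[0,R]^k)\ge e^{-k\varphi(1/R)}\operatorname{vol}(\cA_k).
\]
\end{lemma}

\begin{IEEEproof}
We prove a weighted version. Give $k$ labeled pulses credits $c_1,\dots,c_k\ge0$, and arrange them in any order. Let $u_i$ be the gap before the $i$-th pulse, with $u_{k+1}=\infty$. For each block of consecutive pulses, require that the gaps touching it, with one largest omitted, sum to at most its total credit. Let $F_k(c)$ be the volume of the solutions, summed over the $k!$ orders. We show by induction, from $F_0=1$, that $F_k(c)=(2k-1)!!\prod_ic_i$.

Let $v$ be the smallest gap, which is almost everywhere unique. The single-pulse conditions give $v\le\min_ic_i$. Subtracting $v$ from every gap and every credit leaves all conditions unchanged, and makes one gap zero. If that gap separates two pulses, merge them and add their credits. If it is $u_1$, discard the first pulse.

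The only conditions lost are those of blocks that have the zero gap at one end. Each of these is trivial or follows from the condition for the block without the pulse at that end. With $c_i'=c_i-v$, the induction hypothesis therefore gives
\begin{align*}
F_k(c)&=(2k-3)!!\int_0^{\min c_i}\Big[\sum_{i\ne i'}(c'_i+c'_{i'})\prod_{l\ne i,i'}c'_l+\sum_i\prod_{l\ne i}c'_l\Big]dv\\
&=(2k-1)!!\int_0^{\min c_i}\sum_i\prod_{l\ne i}(c_l-v)\,dv=(2k-1)!!\prod_ic_i ,
\end{align*}
where the first sum is over ordered pairs. Set all credits equal to one and divide by $k!$.

For the last assertion, reduce each coordinate modulo $R$. This maps $\cA_k$ into $\cA_k\cap[0,R]^k$. Since $\sum u_i\le k$, the map uses at most $\binom{k+\lfloor k/R\rfloor}k\le e^{k\varphi(1/R)}$ different translations.
\end{IEEEproof}

\begin{lemma}\label{upper}
If $d\to0$ and $\Delta\to\infty$, then $\Ch\le\frac12\log\frac\Delta{\pi e\,d\,s}+o(1)$.
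\end{lemma}

\begin{IEEEproof}
Fix $\eta\in(0,1)$. For integers $g\ge0$ define
\[
\tau(g)=\tfrac12\log(2\pi e\,dg)\,\mathbf 1\{dg\ge\sqrt\Delta\},\qquad\psi(g)=2\pi e\,d\sum_{i=0}^ge^{-2\tau(i)},
\]
and put $\psi(-1)=0$. For large $\Delta$ and all integers $m\ge1$, checking the two cases in the definition of $\tau$ gives
\begin{equation}\label{tau}
\max\big\{\tau(g+m),\ \tau((m+1)(g+1))\big\}\le\tau(g)+m\log\Delta,\qquad\psi(g)\le2\tau(g)+20\sqrt\Delta .
\end{equation}

\emph{The reference measure.} Identify a binary string of length $N$ with its support $A$. Let $g_0,\dots,g_{|A|}$ be its numbers of zeros before, between and after its ones, and let $g_{\max}$ be the largest. Call $A$ \emph{admissible} if, for any $m+1$ consecutive gaps, the sum of $\psi(g_i)$ with a largest gap omitted is at most $m(1+\eta/2)\Delta$. Put $\zeta=\pi ed/((1+\eta)\Delta)$. For admissible $A$ let
\[
\nu_N(A)=K_\eta^{-1}\zeta^{|A|}\exp\Big(2\tau(g_{\max})-2\sum_i\tau(g_i)\Big),\qquad K_\eta=\sum_{k\ge0}(k+1)\Big(\frac{1+\eta/2}{1+\eta}\Big)^k ,
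\]
and let $\nu_N$ vanish elsewhere.

To bound its mass, fix $|A|=k$ and the index $i$ of the first largest gap. The other $k$ gaps determine $A$. Associate with them the box $\prod_{l\ne i}[\psi(g_l-1),\psi(g_l))$, which has volume $(2\pi ed)^k\prod_{l\ne i}e^{-2\tau(g_l)}$. These boxes are disjoint. After division by $(1+\eta/2)\Delta$ and reversal of the coordinates beyond $i$, they lie in $\cA_i\times\cA_{k-i}$. This product has volume at most $2^k$ by Lemma~\ref{volume}. Summing over $i$ and $k$ shows that $\nu_N$ has mass at most one.

Put $\Phi(A)=|A|(\lambda+\log\zeta)-2\sum_i\tau(g_i)$, and note that $\lambda+\log\zeta\le\Delta$ for large $\Delta$. Given any $A$, let $A^*$ maximize $\Phi$ among its subsets. Removing $m$ consecutive ones from $A^*$ merges $m+1$ gaps and cannot increase $\Phi$. By \eqref{tau}, the sum of $\psi$ over these gaps, with a largest one omitted, is at most $m(\Delta+2\log\Delta+20\sqrt\Delta)$. So $A^*$ is admissible for large $\Delta$. Its largest gap is no smaller than that of $A$. Hence, if $Y$ equals one on $A$,
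\begin{equation}\label{prior}
\log\big(\nu_N(A^*)L_{A^*}(Y)\big)\ge\Phi(A)+2\tau(g_{\max})-\log K_\eta ,
\end{equation}
where $g_{\max}$ refers to $A$.

\emph{The information density.} Fix an input of the reduced channel with $w$ pulses. In Lemma~\ref{overlap} take $\omega_I=\Delta^{-2t}$, where $t=w-|I|$, and extend the maximum to all $I\subseteq[w]$. Then
\[
\E\,\Xi\le\sum_t\binom wt^2\Delta^{-2t}\le(1+1/\Delta)^{2w}.
\]
Dropping from $I$ a pulse received as zero increases $L_{V_I}(Y)\pi_I/\omega_I$. So for the maximizer, $Y$ equals one on the support $A$ of $V_I$, and $L_{V_I}(Y)=e^{\lambda|A|}$. Each gap $g_i$ of $A$ equals $z_i$ plus the number of omitted pulses in that gap. Thus $\sum\tau(g_i)\le\sum\tau(z_i)+t\log\Delta$ by \eqref{tau}.

Put $\Gamma=\frac12(\lambda-\log\zeta)$, which exceeds $4\log\Delta$ for large $\Delta$. Apply \eqref{master} with $\alpha=1/2$ and $v=A^*$, and use \eqref{prior} and $|A|=w-t$. This gives
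\begin{equation}\label{dens}
\log\frac{\tilde p_x(Y)}{Q(Y)}\le w\Gamma+\log(2K_\eta\Xi)+\Theta-\tau(g_{\max})-\log P_N(N),
\end{equation}
where
\[
\Theta=\max_I\Big\{\sum_i\big(\log\beta_{n_i}(z_i)+\tau(z_i)\big)-t\log\Delta\Big\}.
\]

To bound $\E\Theta$, let $z$ have the binomial law $\beta_n$. We claim that, uniformly in $n$,
\[
\E\big(\beta_n(z)e^{\tau(z)}\big)^\eta\le e^{\eta^2/4+o(1)}.
\]
If $dn<\sqrt\Delta$, then $\tau(z)=0$ and the left side is at most one. Otherwise $\tau(z)\le\frac12\log(2\pi edn)$, and the variance of $z$ tends to infinity. By the local limit theorem, $\sqrt{2\pi dn}\,\beta_n(z)$ is bounded and converges in law to $e^{-\xi^2/2}$, with $\xi$ standard normal. So the expectation is at most $e^{\eta/2}(1+\eta)^{-1/2}+o(1)$, which proves the claim.

For fixed $I$ the $z_i$ are independent. Bounding the maximum by a sum and using Jensen's inequality,
\[
\E\Theta\le\frac1\eta\log\Big[(1+\Delta^{-\eta})^we^{(w+1)(\eta^2/4+o(1))}\Big]\le(w+1)\big(\eta/4+o(1)\big).
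\]

Finally, $g_{\max}+1\ge(N+1)/(w+1)$. By \eqref{end}, the last two terms of \eqref{dens} therefore average to $O(\log(P+2))$, with a constant depending on $d$ and $s$ but not on $T$. Since $w\le P$, we obtain $\Ch\le\Gamma+\eta/4+o(1)$. Let $\eta\to0$.
\end{IEEEproof}

\begin{lemma}\label{lower}
If $\Delta\to\infty$ and $d\log(1/s)\to0$, then $\Ch\ge\frac12\log\frac\Delta{\pi e\,d\,s}-o(1)$.
\end{lemma}

\begin{IEEEproof}
Fix $R\ge1$ and put $\Delta_1=\Delta-\sqrt\Delta$. Draw $u$ uniformly from $\cA_k\cap[0,R]^k$, and let
\[
G_i=\big\lfloor(\Delta/d)e^{\Delta_1u_i}\big\rfloor,\qquad U=0^{G_1}1\,0^{G_2}1\cdots0^{G_k}1 .
\]
Pad $U$ with zeros to length $n=k\lceil(\Delta/d)e^{R\Delta}+1\rceil$. We let $k\to\infty$ first, and then take the limit in $d$ and $s$. Below, $o(1)$ refers to the second limit and is uniform in $k$.

A given value of $G$ arises from a set of $u$ of volume at most $\prod_i(\Delta_1G_i)^{-1}$. So Lemma~\ref{volume} gives
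\begin{equation}\label{HG}
H(G)\ge\sum_i\E\log G_i+k\big(\log(2\Delta_1)-\varphi(1/R)\big)-O(\log k).
\end{equation}
Since $dG_i\ge\Delta-1$, we also have
\begin{equation}\label{HZ}
H(Z_i|G_i)\le\tfrac12\E\log(2\pi e\,dG_i)+o(1).
\end{equation}

We next show that $H(Z|Y)\le k\cdot o(1)$. Let $V^\circ$ be obtained from $U$ by applying only the deletions of zeros; it determines $Z$. Tell the receiver the positions in $V^\circ$ of the pulses that were deleted or flipped, and which of the two occurred. This is a ternary string of length at most $n$, with at most $2dk$ nonzero entries on average. Padded with zeros to length $n$, it has entropy at most
\[
2dk\log\frac{en}{dk}=k\cdot O\big(Rd\log(1/s)\big)=k\cdot o(1).
\]
The receiver can now restore those pulses. It obtains a string $Y^\circ$, which is $V^\circ$ with each zero changed to a one independently with probability $s$.

Call a string a \emph{candidate} if it has the length of $Y^\circ$, has $k$ pulses, all located at ones of $Y^\circ$, and its first $k$ gaps $z_i$ satisfy
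\[
\big(\Delta_1^{-1}\log^+(dz_i/\Delta)\big)_{i\le k}\in\cA_k .
\]
Deletions only shorten gaps, so $V^\circ$ is a candidate.

Fix $V^\circ$, and count the strings that satisfy the gap condition and have overlap $(I,J)$ with $V^\circ$. Such a string has $t=k-|I|$ new pulses. A stretch containing $m\ge1$ new pulses has $m+1$ gaps of known total length. By \eqref{stable}, some $m$ of them satisfy $\sum\log^+(dz_i/\Delta)\le m\Delta_1$. The number of choices for the stretch is therefore at most
\[
(m+1)\,e^{m(\Delta_1+1)}\Big(\sum_{z\ge0}e^{-(1+1/\Delta)\log^+(dz/\Delta)}\Big)^m\le\big(C\Delta^2e^{\Delta_1}/d\big)^m ,
\]
with an absolute constant $C$. All the new pulses land on ones of $Y^\circ$ with probability $s^t$.

Put $\theta^2=C\Delta^2e^{\Delta_1}s/d=C\Delta^2e^{-\sqrt\Delta}$, which tends to zero. The expected number of candidates is at most $\sum_t\binom kt^2\theta^{2t}\le(1+\theta)^{2k}$. Hence $H(V^\circ|Y^\circ)\le2k\theta$, and $H(Z|Y)\le k\cdot o(1)$ follows.

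Finally, $H(V|U)\le\sum_iH(Z_i|G_i)+kH_2(d)+O(\log k)$, and $(1-d)\Ch_0=\log(1/s)-o(1)$. Insert these, \eqref{HG} and \eqref{HZ} into \eqref{hb} and \eqref{jb}. We find that $j>0$ for large $k$. In the sum $h+j$ the terms $\E\log G_i$ cancel, leaving
\[
h+j\ge k\Big(\log\frac1s+\log\frac{2\Delta_1}{2\pi ed}-\varphi(1/R)-o(1)\Big)-O(\log k).
\]
Apply Lemma~\ref{code} with $c(U)=k$, and let $R\to\infty$ last.
\end{IEEEproof}

\begin{thm}\label{t3}
Consider the binary deletion/substitution channel in which a one has unit cost and a zero is free. Let $p_d,p_s\to0$ through positive values, with $p_d\log(1/p_s)\to0$. Then
\[
\Ch=\begin{cases}
\log\dfrac1{p_s}+o(1),&p_d/p_s\to0,\\[2mm]
\log\dfrac1{p_s}+O(1),&p_d/p_s\text{ bounded},\\[2mm]
\dfrac12\log\dfrac{\log(p_d/p_s)}{\pi e\,p_d\,p_s}+o(1),&p_d/p_s\to\infty .
\end{cases}
\]
\end{thm}

\begin{IEEEproof}
The third case is given by Lemmas~\ref{upper} and~\ref{lower}, since $s/p_s\to1$. In the first two cases, the upper bound follows from Theorem~\ref{t2}.

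For the lower bound, let $U$ consist of $n$ i.i.d.\ Bernoulli$(a)$ bits, with $a=\sqrt{ds}$. Given $N$, the string $V$ is i.i.d.\ too. Bounding the output divergence by the $\chi^2$-divergence gives
\[
I(V;Y|N)\ge(1-d)n\,(a\Ch_0-2a^2/s).
\]
The string $V$ is determined by $U$, the set of deleted pulses, and the number of deletions in each gap. By concavity,
\[
H(V|U)\le anH_2(d)+(an+1)\,\varphi\big(dn/(an+1)\big).
\]
Use $I(U;Y)\ge I(V;Y|N)-H(V|U)$ and Lemma~\ref{code} with $h\ge j$. Letting $n\to\infty$ yields
\[
\Ch\ge(1-d)\Ch_0-2\sqrt{d/s}-H_2(d)-\varphi\big(\sqrt{d/s}\big),
\]
which proves both cases.
\end{IEEEproof}

Together, Theorems~\ref{t1}--\ref{t3} show that the ratio $\Ch/(\mu\Ch_0)$ has infimum $1/2$ and supremum $1$ over the channels of Section~II, and attains neither. Both limits are already approached by binary deletion/substitution channels.

\section{Conclusions}
We have shown that the factor of two in \eqref{hng} cannot be improved. For a fixed finite input alphabet, fixed costs, and a fixed i.i.d.\ deletion/duplication law of finite nonzero variance, the fraction of the energy efficiency lost tends to one half as $\Ch_0$ grows. Some loss occurs whenever $0<\Ch_0<\infty$. For the binary channel with small error probabilities and $p_d\log(1/p_s)\to0$, we determined the capacity per unit cost up to $o(1)$ when either error type is much rarer than the other. We have not found its exact value at moderate noise, or the constant term when $p_d$ and $p_s$ are comparable. These questions remain open, as does the case of inserted random symbols.

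\end{document}
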